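\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Miss}{Miss}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\err}{err}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Approximate regret minimization in decision-focused learning:\\ a polynomial-time algorithm for every polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
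Training a linear cost predictor to minimize the regret of its decisions is NP-hard. It is known to be tractable when the optimal decisions are unique and some predictor gets all of them right. We give an approximation algorithm for the general case, in which even the best predictor makes mistakes. Consider any polytope in $\R^n$ with $\nu$ vertices over which we can optimize, and $N$ feature vectors from a well-spread distribution, for instance Gaussian, isotropic log-concave or uniform on a hypercube. With high probability, and for arbitrary cost vectors, the algorithm finds in polynomial time a linear predictor whose fraction of wrong decisions is $O(n(\log\nu+\log^2N))$ times the minimum, plus a term that vanishes as $N$ grows. The factor does not involve the number of features, and the number of decisions may be exponential. Guarantees on the pessimistic regret, in and out of sample, follow in terms of the gap between the two best decisions. The method is a cutting-plane scheme in which the current mistakes are reweighted so that atypical observations cannot invalidate a cut. We also show that neither the dependence on the gap nor the dependence on the polytope can be removed, even with a single feature.
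\end{abstract}

\section{Introduction}

Many optimization problems must be solved before their cost vector is known. A model predicts the costs from observed features, and the decision is optimized for this prediction. \emph{Decision-focused learning} (DFL) trains the model on the regret of the resulting decisions \cite{EG}. Its main purpose is to cope with misspecification: a simple model may be unable to reproduce the costs and still lead to good decisions.

Bucarey, Calder\'on, Mu\~noz and Semet \cite{BCMS} study the exact training problem for linear models. They establish its NP-completeness and identify one tractable case. If every observed cost vector has a unique optimal solution, a linear program decides whether zero regret is attainable. A single atypical observation can make this program infeasible, and then it returns no model at all. For positive regret, they turn to heuristics and to a non-convex formulation.

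In this work we ask whether a polynomial-time algorithm can find a good linear model whenever one exists. With $n$ decision variables and $K$ features, Helly's theorem gives a first answer. Repeatedly deleting a set of at most $nK+1$ incompatible observations, as in \cite{AK}, approximates the minimum number of wrong decisions within a factor $nK+1$. This factor grows with the number of parameters of the model. We show that, for well-spread random features, the factor $K$ can be replaced by logarithmic terms, with no assumption on how the costs relate to the features.

Our contributions are as follows: (i) we give a polynomial-time algorithm that approximates the minimum number of wrong decisions within $O(n(\log\nu+\log^2N))$, up to an additive term, on any polytope with $\nu$ vertices; (ii) we derive regret guarantees in and out of sample; (iii) we show that the way these guarantees depend on near-ties is necessary; (iv) we show that a polynomial improvement of the factor $n$ would carry over to arbitrary infeasible systems of linear inequalities.

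\subsection{Problem setting}

We follow the notation of \cite{BCMS}. The nominal problem is $z^*(c)=\min_{v\in V}c^\top v$, and $V^*(c)$ is its set of optimal solutions. The rational polytope $V\subset\R^n$ is given by inequalities or by a polynomial-time optimization routine, and $\nu\ge2$ is a known integer bound on its number of vertices. Given observations $(x^i,c^i)_{i=1}^N$, the pessimistic regret of $\omega\in\R^{n\times K}$ is
\[
\Regret(\omega)=\frac1N\sum_{i\in[N]}\ \max_{v\in V^*(\omega x^i)}\big(c^i{}^\top v-z^*(c^i)\big),
\qquad \OPT=\min_\omega\Regret(\omega).
\]
For each $i$ we fix a vertex $v^i\in V^*(c^i)$. The observations \emph{missed} by $\omega$ are
\[
\Miss(\omega)=\{i\in[N]: V^*(\omega x^i)\ne\{v^i\}\},
\qquad\text{and we let}\qquad m^*=\min_\omega|\Miss(\omega)|.
\]
In keeping with the pessimistic approach, a tie in the prediction counts as a miss. All entries of feature vectors and of vertices are rational numbers of encoding length at most $b$. Matrices carry the Frobenius norm and inner product.

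\begin{assumption}\label{ass}
The vectors $x^1,\dots,x^N$ are independent copies of a random vector $x$. For a known integer $\sigma\ge1$,
\begin{align}
\E\exp(|y^\top x|/\sigma)&\le2 &&\text{for every unit vector } y,\label{eq:tail}\\
\E\exp(-x^\top Hx)&\le\exp(\sigma-\tr(H)/\sigma) &&\text{for every } 0\preceq H\preceq I.\label{eq:spread}
\end{align}
\end{assumption}

Condition \eqref{eq:tail} asks for light tails. Condition \eqref{eq:spread} says that $x$ is rarely close to a given subspace of large codimension. By H\"older's inequality it suffices to check \eqref{eq:spread} for orthogonal projectors, since every $H$ is a convex combination of them.

Both conditions hold with an absolute constant $\sigma$ for the standard Gaussian distribution, which is the one used in the experiments of \cite{EG,BCMS}. They hold for the uniform distribution on $\{-1,1\}^K$ by the Hoeffding and Hanson--Wright inequalities \cite{RV}. They also hold for every isotropic log-concave distribution, which has exponential tails and whose $r$-dimensional marginals have density at most $e^{O(r)}$ \cite{KL}. Finally, for $\|e\|\le1$ we have $(x+e)^\top H(x+e)\ge\frac12x^\top Hx-1$, and appending a zero coordinate affects $\tr(H)$ by at most one. Hence rounding the features to rational numbers, or adding an intercept, changes $\sigma$ only by a constant factor.

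\subsection{Importance of reweighting}\label{sec:example}

If $\omega$ misses observation $i$, then $V^*(\omega x^i)$ contains a vertex $\hat v^i\ne v^i$. The vector $d^i=\hat v^i-v^i$ satisfies $d^i{}^\top\omega x^i\le0$, whereas $d^i{}^\top Wx^i>0$ for every model $W$ that does not miss $i$. This is a cutting plane, but it may exclude the best model $\omega^*$ if $\omega^*$ also misses $i$. When $\omega$ misses far more observations than $\omega^*$, most of these cuts are valid, and it is tempting to average them.

This fails already for $V=[0,1]$. Let $x=(1,t)$ with $t$ uniform on $[-1,1]$, and fix $0<\delta<1/2$. Let the cost be $1$ for $0<t<1-\delta^2$ and $-1$ otherwise. The model $\omega^*x=t$ misses a fraction $\delta^2/2$ of the data. The model $\omega x=t-\delta$ misses in addition the interval $(0,\delta]$, whose mass is $1/\delta$ times larger. However, the average of its cuts takes at $\omega^*$ the value
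\[
\frac12\int_0^\delta t\,dt-\frac12\int_{1-\delta^2}^1t\,dt=-\frac{\delta^2-\delta^4}4<0 .
\]
The valid cuts are almost flat in the direction of $\omega^*$, so a few invalid ones outweigh them. If each cut is divided by $\max\{\delta,t\}$, the value becomes $\delta/4-\delta^2/2>0$. Our task is to find such weights without knowing $\omega^*$.

\subsection{Literature review}

\paragraph{Decision-focused learning.}
Elmachtoub and Grigas \cite{EG} introduced the convex SPO+ loss. Its calibration bounds \cite{LG} compare a model with the best unrestricted predictor, and do not give a factor relative to the best linear one. The losses of Huang and Gupta \cite{HG} do approach the best regret in the class, but they are non-convex. Exact methods for the pessimistic problem \cite{BCMS,JPY} rely on non-convex or integer programming. Convex formulations built from optimality conditions appear in \cite{SLL,MRV}, and are best understood when some model reproduces all observed decisions. We are not aware of a previous polynomial-time approximation factor for general polytopes that is substantially below $nK$.

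\paragraph{Learning with adversarial labels.}
When $V$ is a segment, minimizing $|\Miss(\omega)|$ is agnostic learning of halfspaces. For arbitrary features no constant factor is achievable unless P${}={}$NP \cite{ABSS,AK}. For homogeneous halfspaces and isotropic log-concave features, Awasthi, Balcan and Long \cite{ABL} obtain a constant factor, which is better than our bound in that case. The hypercube is treated in \cite{CKSV}, with an error polynomial in the optimum. When $V$ is a simplex we obtain multiclass linear classification, for which robust algorithms are recent. Diakonikolas, Iakovidis and Ma \cite{DIM} handle Gaussian features by learning a separator for each pair of labels, and Diakonikolas, Kane and Ma \cite{DKM} consider log-concave features. In that setting the labels are listed explicitly. Here they are the vertices of $V$, such as all paths or all matchings of a graph, and the output is a single linear cost predictor.

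\paragraph{Rescaling.}
Normalizing examples before averaging them goes back to Blum, Frieze, Kannan and Vempala \cite{BFKV}, and such averages serve as cutting planes in \cite{CKMY}. The standard normalization is Forster's transform \cite{For,DKT}, which can be computed by optimizing a log-determinant over the weights \cite{HM}. We borrow these ideas. Applied to all $nK$ coordinates of our cuts, they tolerate a fraction of about $1/(nK)$ of invalid cuts. We also use the principle that a large subset of a well-spread sample is flat in only a few directions, a version of which appears for the hypercube in \cite{DDFS}. The new ingredient is a ratio of determinants that rescales only the flat directions, while following the unknown scales of the decision variables.

\section{Complexity results}

\subsection{Approximability}

The following is our main result. It is proved in Sections \ref{sec:reweight} and \ref{sec:method}.

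\begin{theorem}\label{thm:main}
There is a deterministic algorithm, with running time polynomial in the input length, $b$ and $\sigma$, that has the following property. Fix $V$, let $N\ge\max\{K,3\}$, and draw features that satisfy Assumption \ref{ass}. With probability at least $1-2/N$, for every choice of $c^1,\dots,c^N$, the algorithm returns a matrix $\hat\omega$ with
\[
|\Miss(\hat\omega)|\le\rho\,m^*+\pi,\qquad \rho=O\big(\sigma^3\,n\,(\log\nu+\log^2N)\big).
\]
The term $\pi$ is bounded by a fixed polynomial in $n$, $K$, $b$, $\sigma$, $\log\nu$ and $\log N$.
\end{theorem}

The costs may be chosen by an adversary who has seen the features. For constant $\sigma$, and up to logarithmic factors, $\rho$ is $n$ for a simplex and at most $n^2$ for any 0/1 polytope. It is $n^{3/2}$ for shortest paths in a directed square grid and for matchings in a balanced complete bipartite graph.

To pass to the regret, define the \emph{gap} $\gamma_i$ as the minimum of $c^i{}^\top(v-v^i)$ over the vertices $v\ne v^i$. Let $\Gamma$ be an upper bound on $c^i{}^\top(v-v^i)$ for all $i$ and all $v\in V$.

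\begin{corollary}\label{cor:regret}
On the event of Theorem \ref{thm:main}, for every $\gamma>0$,
\begin{equation}\label{eq:regret}
\Regret(\hat\omega)\le\Gamma\left[\rho\left(\frac{\OPT}{\gamma}+\frac{|\{i:\gamma_i<\gamma\}|}N\right)+\frac\pi N\right].
\end{equation}
In particular, if $V$ and the costs are integral and every $c^i$ has a unique optimal solution, then $\Regret(\hat\omega)\le\Gamma\rho\,\OPT+\Gamma\pi/N$.
\end{corollary}

\begin{proof}
An observation that is not missed has zero regret. If $i$ is missed, the predicted optimal face contains a vertex other than $v^i$, so the pessimistic regret lies between $\gamma_i$ and $\Gamma$. For a regret minimizer this gives $m^*\le N\,\OPT/\gamma+|\{i:\gamma_i<\gamma\}|$. For $\hat\omega$ it gives $\Regret(\hat\omega)\le\Gamma|\Miss(\hat\omega)|/N$. The last claim is the case $\gamma=1$.
\end{proof}

\begin{corollary}\label{cor:test}
Suppose in addition that the pairs $(x^i,c^i)$ are independent copies of a pair $(x,c)$, and that $v^i=v(c^i)$ for a fixed selection rule $v(\cdot)$. Let $\err(\omega)=\Pr[V^*(\omega x)\ne\{v(c)\}]$. With probability at least $1-4/N$,
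\[
\err(\hat\omega)\le4\rho\,\min_\omega\err(\omega)+\pi'/N,
\]
where $\pi'$ is polynomial in the same quantities as $\pi$. If the bound $\Gamma$ holds almost surely, then \eqref{eq:regret} also holds for expected regrets, with $4\rho$ and $\pi'$ in place of $\rho$ and $\pi$, and with the probability of a gap below $\gamma$ in place of its frequency.
\end{corollary}

The proof is a standard uniform convergence argument, which we give in Appendix C.

\subsection{Limits of approximation}

We now show that both the gap and the polytope must enter the guarantee. The two constructions use an intercept and one feature, so the hardness does not come from the dimension of the features.

\begin{theorem}\label{thm:gap}
Given a formula in conjunctive normal form and a rational $\gamma\in[0,1)$, one can build in polynomial time an instance in which $V$ is a simplex, $x^i=(1,i/N)$, $\Gamma=1$ and all gaps are at least $\gamma$. The numbers $n$ and $N$ depend only on the formula. If the formula is satisfiable, then $\OPT\le\gamma$. Otherwise $\OPT\ge1/N$.
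\end{theorem}

\begin{proof}
We may assume that each variable occurs at most three times \cite{Tov}. After eliminating pure literals and flipping signs, each variable $j$ occurs once negated and at most twice unnegated. Create an item $q_j$ for the negated occurrence and items $p_j,p'_j$ for the unnegated ones.

We form a sequence of lists $L_1,\dots,L_N$, arranged in blocks. Variable $j$ has a block with the two lists $\{p_j,q_j\}$ and $\{p'_j,q_j\}$. Each clause has a block with one list, which contains the items of its occurrences. Between consecutive blocks we insert a list that contains only one new item. Let $V$ be the standard simplex with one coordinate per item. The vector $c^i$ equals $0$ on one item of $L_i$, $\gamma$ on the other items of $L_i$, and $1$ elsewhere.

Take a satisfying assignment. In the block of a true variable choose $q_j$ twice, and in the block of a false one choose $p_j$ and $p_j'$. In each clause choose a true occurrence, and in each separating list its only item. Every chosen item then occupies a single run of consecutive positions. Take a concave piecewise linear function of $i$ with one kink between any two consecutive runs. Predict for each chosen item the affine piece over its run, and a large constant for the other items. The chosen item is the unique predicted minimizer at each position, so $\OPT\le\gamma$.

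Conversely, suppose that $\Regret(\omega)<1/N$. Then every item that is optimal for $\omega x^i$ belongs to $L_i$. The positions at which a given item is optimal form an interval. Because of the separating lists, no item is optimal in two blocks. Set variable $j$ to true if and only if $q_j$ is optimal somewhere in the block of $j$. If $q_j$ is optimal at a clause, then $j$ is false. If $p_j$ or $p'_j$ is optimal at a clause, then it is not optimal in the block of $j$, so $q_j$ is, and $j$ is true. Thus every clause is satisfied.
\end{proof}

For fixed $\epsilon>0$, a factor $\mathrm{poly}(n,N)\,(\Gamma/\gamma)^{1-\epsilon}$ on the regret is therefore NP-hard to achieve. The case $\gamma=0$ shows that deciding zero regret is NP-hard when ties are allowed, as conjectured in \cite{BCMS}.

For the dependence on $V$, consider the following problem, called MIN-UNSATISFY. Given nonzero $a_1,\dots,a_m\in\mathbb Z^k$, find $y$ that minimizes the number of $j$ with $a_j^\top y\le0$. It is NP-hard to approximate within any constant \cite{ABSS,AK}, and the best factors we know of are linear in $k$ up to logarithmic terms.

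\begin{theorem}\label{thm:dim}
Suppose that $m^*$ or $\OPT$ can be approximated within a factor $f$ on instances with $x^i=(1,i/N)$, $N=2m$, $n=k+2$, $\nu=4m$ and all gaps equal to $1$. Then MIN-UNSATISFY can be approximated within $2f$.
\end{theorem}

\begin{proof}
Put $a_{m+j}=a_j$ for $j\in[m]$. Let $V$ be the convex hull of the points $u_i=(i,i^2,0)$ and $u_i'=(i,i^2,a_i)$ for $i\in[2m]$. Let $R=1+\max_j\|a_j\|^2$ and $c^i=(-2iR,\,R,\,a_i/\|a_i\|^2)$. Then
\[
c^i{}^\top(u_l-u_i)=R(l-i)^2,\qquad c^i{}^\top(u'_l-u_i)=R(l-i)^2+a_i^\top a_l/\|a_i\|^2 .
\]
Hence $u_i$ is the unique optimum, $u_i'$ has regret $1$, and every other vertex has regret at least $1$.

Given $y$, predict $(-2i,1,\epsilon y)$ with $\epsilon>0$ small. The optimal face lies in the segment $[u_i,u_i']$, and equals $\{u_i\}$ exactly when $a_i^\top y>0$. The number of misses and the total regret thus both equal twice the value of $y$.

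Conversely, given $\omega$, let $y(i)$ consist of the last $k$ entries of $\omega x^i$. If neither $j$ nor $m+j$ is missed, the affine function $a_j^\top y(\cdot)$ is positive at $j$ and at $m+j$, and hence at $m$. The value of $y(m)$ is therefore at most $|\Miss(\omega)|$, which is at most the total regret of $\omega$.
\end{proof}

Both constructions list each observation once. Suppose that we draw instead a large polynomial number of observations uniformly from the list. Then Assumption \ref{ass} holds with $\sigma=3$, all frequencies are within a factor two of their means with high probability, and the additive term of Theorem \ref{thm:main} is negligible. Both obstructions therefore apply in the setting of Theorem \ref{thm:main}, under randomized reductions. In particular, replacing $n$ by $n^{1-\epsilon}$ in $\rho$ would give a factor $k^{1-\epsilon}$, up to logarithmic terms, for MIN-UNSATISFY.

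\section{A reweighting scheme}\label{sec:reweight}

Let $U$ be the set of differences of two vertices of $V$, so that $|U|\le\nu^2$, and let $p=nK$. Fix an integer $L\ge1$ with two properties. First, $\|d\|\le2^L$ and $\|d\,x^i{}^\top\|\le2^L$ for all $d\in U$ and all $i$. Second, every feasible system of inequalities of the form $d^\top Wx^i\ge2$, with $d\in U$, has a solution with $\|W\|\le2^L-1$. A minimal face of such a system is defined by at most $p$ equations. By Cramer's rule we can therefore take $L$ to be a fixed polynomial in $n$, $K$ and $b$.

Let $\kappa$ be an integer between $10^4\sigma^3(\ln\nu+\ln^2N)$ and twice this number, and set
\[
\theta=\frac1{2\sigma},\qquad \eta=\frac1{1600(\kappa n+p)},\qquad \xi=4^{-L},\qquad w_0=\frac{16^{-L}}N,\qquad T=\frac2{\eta^2}\Big\lceil\log_2\frac1{w_0}\Big\rceil .
\]

\subsection{Two properties of the features}

Assumption \ref{ass} is used only through the next two lemmas, which are proved in Appendices A and B. Neither involves the costs.

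\begin{lemma}\label{lem:tail}
With probability at least $1-1/N$, for all $k\ge K\ln N$, all $J\subseteq[N]$ with $|J|\le k$, and all $y\in\R^K$,
\[
\sum_{i\in J}(y^\top x^i)^2\le\tfrac14\,\theta\kappa k\,\|y\|^2 .
\]
\end{lemma}

Given $W_1,\dots,W_r\in\R^{n\times K}$ and $d\in U$, write $H_d=\sum_{j=1}^rW_j^\top dd^\top W_j$. For a symmetric $n\times n$ matrix $P$, we call $(W_1,\dots,W_r,P)$ \emph{admissible} if $H_d\preceq(d^\top Pd)I$ for all $d\in U$.

\begin{lemma}\label{lem:flat}
With probability at least $1-1/N$, for every admissible tuple, fewer than $9p^2$ indices $i$ satisfy
\begin{equation}\label{eq:flat}
x^i{}^\top H_d\,x^i<2\theta\tr(H_d)-\theta\kappa\,d^\top Pd\qquad\text{for some }d\in U .
\end{equation}
\end{lemma}

From now until the end of Section \ref{sec:method}, we assume that both conclusions hold.

\subsection{Thin directions and scores}

Let $S\subseteq[N]$ be a set of $M$ indices, each with a vector $d^i\in U$. For an active set $A\subseteq S$ with weights $w_i\in(0,1]$, define $D=\xi I+\sum_{i\in A}w_i\,d^id^i{}^\top$ and two positive definite quadratic forms on $\R^{n\times K}$:
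\[
Q(W)=\xi\|W\|^2+\sum_{i\in A}w_i(d^i{}^\top Wx^i)^2,\qquad
\bar Q(W)=\xi\|W\|^2+\sum_{i\in A}w_i\|W^\top d^i\|^2=\|D^{1/2}W\|^2 .
\]
The form $\bar Q$ is what $Q$ would be on average if the features were isotropic and independent of the $d^i$ and $w_i$. Choose a basis $W_1,\dots,W_p$ that is orthonormal for $\bar Q$ and orthogonal for $Q$, ordered so that $\mu_j=Q(W_j)$ is nondecreasing. Let $r$ be the number of $j$ with $\mu_j<\theta$. We call $W_1,\dots,W_r$ the \emph{thin} directions. They are the directions in which the problem of Section \ref{sec:example} can occur. For $i\in A$, set
\[
\alpha_i=w_i\sum_{j\le r}\frac{(d^i{}^\top W_jx^i)^2}{\mu_j},\qquad
\beta_i=w_i\sum_{j\le r}\|W_j^\top d^i\|^2,\qquad
\ell_i=w_i\,d^i{}^\top D^{-1}d^i .
\]
Thus $\alpha_i$ is the leverage of $i$ in the thin directions, $\beta_i$ is its counterpart for $\bar Q$, and $\ell_i$ is the leverage of $d^i$. The \emph{score} of $i$ is
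\[
s_i=\alpha_i-\beta_i+\kappa\ell_i .
\]
We call $i$ \emph{exceptional} if $2\beta_i>\alpha_i+\kappa\ell_i$, and \emph{regular} otherwise. The score of a regular index controls both of its leverages:
\begin{equation}\label{eq:regular}
s_i\ge\tfrac12(\alpha_i+\kappa\ell_i).
\end{equation}
The next lemma shows that almost all indices are regular, and that the total score has a bound that does not involve $K$.

\begin{lemma}\label{lem:scores}
For any active set and weights, fewer than $9p^2$ indices are exceptional. Moreover, $\beta_i\le K\ell_i$ for all $i\in A$, and $\sum_{i\in A}s_i\le\kappa n$.
\end{lemma}

\begin{proof}
The matrices $D^{1/2}W_j$ are orthonormal, and $d^\top W_jy=\langle D^{1/2}W_j,\,D^{-1/2}dy^\top\rangle$. By Bessel's inequality, $y^\top H_dy\le(d^\top D^{-1}d)\|y\|^2$ for all $y$. Hence $(W_1,\dots,W_r,D^{-1})$ is admissible, and $\beta_i=w_i\tr(H_{d^i})\le K\ell_i$. Since $\alpha_i\ge w_i\,x^i{}^\top H_{d^i}x^i/\theta$, every exceptional index satisfies \eqref{eq:flat}, and Lemma \ref{lem:flat} bounds their number. Finally, $\sum_i\ell_i\le n$, and since $\mu_j<1$ for $j\le r$,
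\[
\sum_{i\in A}\alpha_i=\sum_{j\le r}\Big(1-\frac{\xi\|W_j\|^2}{\mu_j}\Big)\le\sum_{j\le r}\big(1-\xi\|W_j\|^2\big)=\sum_{i\in A}\beta_i .\qedhere
\]
\end{proof}

\subsection{Balancing the scores}

Algorithm \ref{alg:reweight} moves the scores towards the common level $\lambda=8\kappa n/M$, and discards the exceptional indices that it meets.

\begin{algorithm}[ht]
\caption{Reweighting}\label{alg:reweight}
\begin{algorithmic}[1]
\State {\bf Input} A set $S$ of $M\ge1$ indices and vectors $d^i\in U$ for $i\in S$.
\State $A\gets S$, and $w_i\gets w_0$ for all $i\in S$
\For{$t=1,\dots,T$}
\State Compute the scores and the set $X\subseteq A$ of exceptional indices
\State $A^-\gets\{i\in A\setminus X: s_i>\lambda\}$ and $A^+\gets\{i\in A\setminus X: s_i\le\lambda,\ w_i\le1/2\}$
\State $\Delta\gets\sum_{i\in A^-\cup A^+}|s_i-\lambda|$
\If{$\Delta\le1/100$} \Return $(A,w)$ \EndIf
\State Multiply $w_i$ by $1-\eta$ on $A^-$ and by $1+\eta$ on $A^+$, and set $A\gets A\setminus X$
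\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:weights}
If $M\ge2000\,np^2T$, then Algorithm \ref{alg:reweight} returns a pair $(A,w)$ such that
\begin{enumerate}
\item[(a)] $\ell_i\le8\lambda/\kappa$ for all $i\in A$;
\item[(b)] $\sum_{i\in J}\alpha_i\le2\lambda|J|+1/25$ for all $J\subseteq A$;
\item[(c)] at least $M/2$ indices of $A$ have $w_i>1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The weights stay in $(0,1]$. In a given iteration, let $\varepsilon=\sum_{i\in X}\ell_i$, and let primes denote values after the update.

\emph{Step 1: the leverages $\ell_i$ stay small.} We claim that after $t\le T$ updates, every active index satisfies
\[
\ell_i\le\frac{4\lambda}\kappa\Big(1+\frac1{2T}\Big)^t\le\frac{8\lambda}\kappa .
\]
Initially $\ell_i\le w_04^L/\xi=1/N\le4\lambda/\kappa$. Whenever the claim holds, Lemma \ref{lem:scores} gives
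\begin{equation}\label{eq:eps}
\varepsilon\le9p^2\cdot\frac{64n}M\le\frac1{3T}\le\eta^2 .
\end{equation}
We have $\sum_{i\in X}w_id^id^i{}^\top\preceq\varepsilon D$, and therefore
\begin{equation}\label{eq:D}
(1-\eta)(1-\varepsilon)D\preceq D'\preceq(1+\eta)D .
\end{equation}
For $i\in A^-$ this yields $\ell_i'\le\ell_i/(1-\varepsilon)\le(1+\frac1{2T})\ell_i$. Any other surviving index is regular with $s_i\le\lambda$, so $\ell_i\le2\lambda/\kappa$ by \eqref{eq:regular}. For such an index, $\ell'_i\le\frac{1+\eta}{(1-\eta)(1-\varepsilon)}\ell_i\le4\lambda/\kappa$. The claim follows by induction.

\emph{Step 2: a potential decreases.} Define
\[
F=\sum_{j=1}^p\min\Big\{0,\ln\frac{\mu_j}\theta\Big\}+\kappa\ln\det D,\qquad
\Phi=F-\lambda\sum_{i\in A}\ln w_i .
\]
Write an update as $w_i'=(1+\delta_i)w_i$. Here $\delta_i=-\eta$ on $A^-$, $\delta_i=\eta$ on $A^+$, $\delta_i=-1$ on $X$, and $\delta_i=0$ otherwise. Let $C$ and $\bar C$ be the Gram matrices of the \emph{old} thin directions $W_1,\dots,W_r$ for the \emph{new} forms $Q'$ and $\bar Q'$. By the Courant--Fischer theorem, the $j$-th smallest eigenvalue of $\bar C^{-1}C$ is at least $\mu'_j$. Hence
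\[
\sum_{j=1}^p\min\Big\{0,\ln\frac{\mu'_j}\theta\Big\}\le\sum_{j\le r}\ln\frac{\mu'_j}\theta\le\ln\det C-\ln\det\bar C-r\ln\theta .
\]
Concavity of $\ln\det$ gives
\[
\ln\det C\le\sum_{j\le r}\ln\mu_j+\sum_{i\in A}\delta_i\alpha_i,\qquad
\ln\det D'\le\ln\det D+\sum_{i\in A}\delta_i\ell_i .
\]
The matrix $\bar C-I$ has trace $\sum_i\delta_i\beta_i$. By \eqref{eq:eps} and \eqref{eq:D}, its eigenvalues lie in $[-2\eta,2\eta]$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\ln\det\bar C\ge\sum_i\delta_i\beta_i-4p\eta^2$. Altogether,
\[
F'-F\le\sum_{i\in A}\delta_is_i+4p\eta^2 .
\]
The indices of $X$ contribute at most $\sum_{i\in X}\beta_i\le K\varepsilon\le p\eta^2$ to this sum. Deleting them also removes nonnegative terms $-\lambda\ln w_i$ from $\Phi$. For every other index, the term $-\lambda\ln w_i$ changes by at most $-\lambda\delta_i+\lambda\eta^2$. As $\lambda M=8\kappa n$, and as an update takes place only if $\Delta>1/100$,
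\begin{equation}\label{eq:descent}
\Phi'-\Phi\le-\eta\Delta+(8\kappa n+5p)\eta^2\le-\eta\Delta+8(\kappa n+p)\eta^2\le-\frac\eta{200}.
\end{equation}

\emph{Step 3: termination.} Initially $D\preceq2\xi I$, so $\Phi\le\kappa n\ln(2\xi)+8\kappa n\ln(1/w_0)$. At all times $D\succeq\xi I$ and $\mu_j\ge\xi/(\xi+N4^L)\ge\theta w_0$, so $\Phi\ge\kappa n\ln\xi-p\ln(1/w_0)$. Thus $\Phi$ can decrease by at most $9(\kappa n+p)\ln(1/w_0)$ in total. By \eqref{eq:descent}, $T$ updates would decrease it by at least $16(\kappa n+p)\ln(1/w_0)$. The algorithm therefore returns a pair $(A,w)$, with $\Delta\le1/100$, and Step 1 gives (a).

\emph{Step 4: the returned weights.} By \eqref{eq:regular}, the regular indices of $J$ contribute at most $2(\lambda|J|+\Delta)$ to $\sum_{i\in J}\alpha_i$. An exceptional index has $\alpha_i<2\beta_i\le2K\ell_i$, so these indices contribute at most $2K\varepsilon\le1/50$. This proves (b).

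Let $Z$ be the set of regular indices with $w_i\le1/2$. Then $Z\subseteq A^-\cup A^+$, so $\lambda|Z|\le\sum_{i\in Z}s_i+\Delta$. Regular scores are nonnegative, and the exceptional scores add up to at least $-K\varepsilon$. Lemma \ref{lem:scores} now gives
\begin{equation}\label{eq:count}
\lambda|Z|\le\kappa n+K\varepsilon+\Delta\le2\kappa n,
\end{equation}
that is, $|Z|\le M/4$. At most $9p^2T\le M/4$ indices were exceptional in some iteration. This proves (c).
\end{proof}

\subsection{Finite precision}

The weights, the two forms and the $\ell_i$ are rational and have polynomial length. The numbers $\alpha_i$ and $\beta_i$ may be irrational. They are determined by the spectral projector of the rational matrix $\bar Q^{-1}Q$ onto its eigenvalues below $\theta$. The distinct eigenvalues of a rational matrix are $2^{-\mathrm{poly}}$ apart, and they can be approximated and compared with $\theta$ in polynomial time. The projector is a Lagrange interpolation polynomial in the matrix. Hence $\alpha_i$ and $\beta_i$ can be computed to polynomially many bits.

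We run Algorithm \ref{alg:reweight} with each $\alpha_i$ rounded up and each $\beta_i$ rounded down, by at most $\eta^2/N$. An index that is declared exceptional is then exceptional. An index that is declared regular satisfies \eqref{eq:regular} with its computed score. Any sum of scores changes by at most $2\eta^2$. This adds $2\eta^3$ to the first bound in \eqref{eq:descent} and $2\eta^2$ to the first bound in \eqref{eq:count}, and in both cases the next inequality absorbs the error. Thus Proposition \ref{prop:weights} remains valid, and Algorithm \ref{alg:reweight} runs in polynomial time.

\section{Solution method}\label{sec:method}

\subsection{Valid inequalities}

Let $B$ be the set of observations missed by a best model, so that $|B|=m^*$. Consider the convex set
\[
\Omega=\big\{W:\ \|W\|\le2^L,\ \ (v-v^i)^\top Wx^i\ge1\ \text{ for all } i\notin B \text{ and all vertices } v\ne v^i\big\}.
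\]
A multiple of the best model satisfies these linear inequalities with right-hand side $2$. By the choice of $L$, the set $\Omega$ therefore contains a ball of radius $2^{-L}$. The algorithm knows neither $B$ nor $\Omega$, but it can still separate any poor model from $\Omega$. Put
\[
M_0=200\,\kappa n\,(9m^*+K\ln N+2)+2000\,np^2T .
\]

\begin{proposition}\label{prop:cut}
Let $S=\Miss(\omega)$ and suppose that $M=|S|\ge M_0$. For $i\in S$, let $d^i=\hat v^i-v^i$, where $\hat v^i\ne v^i$ is a vertex of $V^*(\omega x^i)$. Let $(A,w)$ be the output of Algorithm \ref{alg:reweight}. Choose rational numbers $g_i\in[\sqrt{w_i},2\sqrt{w_i}]$ and set
\begin{equation}\label{eq:cut}
G=\sum_{i\in A}g_i\,d^ix^i{}^\top .
\end{equation}
Then $\langle G,\omega\rangle\le0<\langle G,W\rangle$ for every $W\in\Omega$.
\end{proposition}

\begin{proof}
The first inequality holds term by term. Fix $W\in\Omega$ and let $y_i=\sqrt{w_i}\,d^i{}^\top Wx^i$ for $i\in A$. For $i\notin B$ we have $y_i\ge\sqrt{w_i}>0$. By Proposition \ref{prop:weights}(c), at least $M/2-m^*\ge2$ of these entries have $y_i^2>1/2$. Hence $\|y\|^2\ge1\ge\xi\|W\|^2$, and so $Q(W)\le2\|y\|^2$.

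We show that $y$ is not concentrated on few entries. Let $k=\lfloor M/(200\kappa n)\rfloor$. Then $k>9m^*$, $k\ge K\ln N$ and $\lambda k\le1/25$. Take any $J\subseteq A$ with $|J|\le k$. Split $W=W'+W''$, where $W'$ is in the span of $W_1,\dots,W_r$ and $W''$ is in the span of $W_{r+1},\dots,W_p$. Then $Q(W)=Q(W')+Q(W'')$ and $\theta\bar Q(W'')\le Q(W'')$.

For the thin part, the Cauchy--Schwarz inequality and Proposition \ref{prop:weights}(b) give
\[
\sum_{i\in J}w_i(d^i{}^\top W'x^i)^2\le Q(W')\sum_{i\in J}\alpha_i\le\frac3{25}\,Q(W').
\]
For the other part, we use Proposition \ref{prop:weights}(a) and apply Lemma \ref{lem:tail} to each row of $D^{1/2}W''$:
\[
\sum_{i\in J}w_i(d^i{}^\top W''x^i)^2\le\sum_{i\in J}\ell_i\,\|D^{1/2}W''x^i\|^2\le\frac{8\lambda}\kappa\cdot\frac{\theta\kappa k}4\,\bar Q(W'')\le\frac2{25}\,Q(W'').
\]
Consequently,
\begin{equation}\label{eq:spreadout}
\sum_{i\in J}y_i^2\le\frac6{25}\,Q(W)\le\frac12\|y\|^2\qquad\text{whenever }|J|\le k .
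\end{equation}

Apply \eqref{eq:spreadout} to the $k$ entries of largest absolute value. Each remaining entry has $|y_i|\le\|y\|/\sqrt{2k}$, and their squares add up to at least $\|y\|^2/2$. Therefore $\sum_{i\in A}|y_i|\ge\sqrt{k/2}\,\|y\|$. Next apply \eqref{eq:spreadout} to $J=A\cap B$. By Cauchy--Schwarz, $\sum_{i\in A\cap B}|y_i|\le\sqrt{m^*/2}\,\|y\|$. We conclude that
\[
\langle G,W\rangle\ge\sum_{i\in A\setminus B}|y_i|-2\sum_{i\in A\cap B}|y_i|\ge\frac{\sqrt k-3\sqrt{m^*}}{\sqrt2}\,\|y\|>0 .\qedhere
\]
\end{proof}

\subsection{Cutting-plane algorithm}

We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{GLS}. Given a radius $R$ and a volume bound $\tau$, it queries a sequence of rational points $\omega\in\R^p$, and receives a nonzero rational vector $G$ for each. It runs in time polynomial in $p$ and in the lengths of $R$, $\tau$ and the answers. When it ends, the set of all $W$ with $\|W\|\le R$ that satisfy every cut $\langle G,W\rangle\ge\langle G,\omega\rangle$ has volume at most $\tau$.

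\begin{algorithm}[ht]
\caption{Approximate training}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input} The polytope $V$, the training data, and the bounds $\sigma$, $\nu$ and $b$.
\State Start the ellipsoid method with $R=2^L$ and $\tau=(2^{-L}/p)^p$
\For{each query $\omega$}
\State Compute $S=\Miss(\omega)$ and the vectors $d^i$, $i\in S$; leave the loop if $S=\emptyset$
\State Run Algorithm \ref{alg:reweight}; leave the loop if it fails
\State Compute $G$ by \eqref{eq:cut}; leave the loop if $G=0$, and otherwise answer $G$
\EndFor
\State \Return a queried point $\hat\omega$ with the fewest misses
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider Algorithm \ref{alg:main}. To test whether $i$ is missed and to find $\hat v^i$, we minimize and maximize each coordinate over $V^*(\omega x^i)$. Lexicographic optimization over $V$ does this in polynomial time and returns vertices. We can take the $g_i$ to be powers of two, so the length of $G$ has a polynomial bound that does not depend on the query. The algorithm thus always runs in polynomial time.

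The conclusions of Lemmas \ref{lem:tail} and \ref{lem:flat} both hold with probability at least $1-2/N$. On this event, suppose that every queried point misses at least $M_0$ observations. By Propositions \ref{prop:weights} and \ref{prop:cut}, the loop is never left early, and all cuts are valid for $\Omega$. Then $\Omega$ has volume at most $\tau$, which is impossible because it contains a ball of radius $2^{-L}$. Hence $|\Miss(\hat\omega)|<M_0$. This is the claim, with $\rho=1800\,\kappa n$ and $\pi=200\,\kappa n(K\ln N+2)+2000\,np^2T$.
\end{proof}

Apart from the optimization routine, the proof uses $V$ only through the set $U$. Theorem \ref{thm:main} therefore also holds when each observation has its own feasible region, provided that all vertices belong to a fixed set of $\nu$ points. With $\nu=2^n$, this covers arbitrary tractable 0/1 problems whose constraints change from one observation to the next.

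\section{Conclusions}

We have shown that the tractability of zero regret survives the presence of atypical observations. For well-spread features and any polytope, a linear model that is competitive with the best one can be found in polynomial time, with a factor that does not involve the number of features. No statistical model of the costs is needed.

The result has clear limits. It is informative only when the best model misses less than a fraction $1/\rho$ of the data. It improves on the factor $nK+1$ only when $K$ is large compared with $\log\nu+\log^2N$. The polynomial $\pi$ has high degree, and we have not tested the method computationally. Two natural questions remain: whether the term $\log\nu$ can be removed, and whether the factor $n$ can be reduced for specific polytopes, such as those of paths and matchings.

\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:tail}}

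We use a simple form of the decoupling argument of \cite{ALPT}. By \eqref{eq:tail} and Markov's inequality, a given entry of a feature vector exceeds $4\sigma\ln N$ in absolute value with probability at most $2N^{-4}$. There are at most $N^2$ entries. Hence, except with probability $2N^{-2}$, we have $\|x^i\|\le R:=4\sigma\sqrt K\ln N$ for all $i$.

Fix disjoint sets $I,J\subseteq[N]$ with $|I|+|J|=t$, and signs $\epsilon_j$ for $j\in J$. The vector $u=\sum_{j\in J}\epsilon_jx^j$ is independent of $(x^i)_{i\in I}$. By \eqref{eq:tail} and Markov's inequality, the bound
\begin{equation}\label{eq:decouple}
\sum_{i\in I}|u^\top x^i|\le6\sigma t\ln N\,\|u\|
\end{equation}
fails with probability at most $2^tN^{-6t}$. For each $t$ there are at most $(3N)^t$ choices of sets and signs. So all these bounds hold except with probability $\sum_{t\ge1}(6N^{-5})^t\le N^{-2}$. The total failure probability is at most $3N^{-2}\le1/N$.

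Let $f(t)$ be the largest norm of a signed sum of at most $t$ feature vectors with distinct indices, and expand the square of such a sum. The diagonal terms add up to at most $tR^2$. The off-diagonal terms add up to four times the average of $\langle\sum_{i\in I}\epsilon_ix^i,\sum_{j\in J}\epsilon_jx^j\rangle$ over all ordered partitions $(I,J)$ of the indices. By \eqref{eq:decouple}, $f(t)^2\le tR^2+24\sigma t\ln N\,f(t)$, and thus $f(t)\le R\sqrt t+24\sigma t\ln N$.

For a unit vector $y$, the $t$-th largest of the numbers $|y^\top x^i|$ is at most $f(t)/t$. For $k\ge K\ln N$, any $k$ of their squares therefore add up to at most
\[
2R^2(1+\ln N)+1152\,\sigma^2k\ln^2N\le1216\,\sigma^2k\ln^2N\le\tfrac14\theta\kappa k .\eqno\qed
\]

\section*{Appendix B: Proof of Lemma \ref{lem:flat}}

For an admissible tuple, let $C$ be the set of points of $\R^K$ that satisfy \eqref{eq:flat} in place of $x^i$. We first bound the probability of $C$. Fix $d\in U$. If $d^\top Pd=0$, then $H_d=0$ and the inequality is false. Otherwise $H=H_d/(d^\top Pd)$ satisfies $0\preceq H\preceq I$. Since $2\theta=1/\sigma$, Markov's inequality and \eqref{eq:spread} give
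\[
\Pr\big[x^\top Hx<2\theta\tr(H)-\theta\kappa\big]\le e^{2\theta\tr(H)-\theta\kappa}\,\E e^{-x^\top Hx}\le e^{\sigma-\theta\kappa}.
\]
Let $N'=(N\nu)^2$. By the choice of $\kappa$, we have $\Pr[x\in C]\le\nu^2e^{\sigma-\theta\kappa}\le1/(2N')$.

To treat all tuples at once, we use the ghost sample argument of Vapnik and Chervonenkis. Extend the sample to $N'$ independent points. Let $\mathcal E$ be the event that some $C$ contains at least $9p^2$ of the first $N$ points. Let $\mathcal E'$ be the event that some $C$ does so and contains none of the other points. Conditioning on the first $N$ points shows that $\Pr[\mathcal E']\ge\frac12\Pr[\mathcal E]$.

For a fixed point and a fixed $d$, inequality \eqref{eq:flat} is linear and homogeneous in the entries of $P$ and of $\sum_j\mathrm{vec}(W_j)\mathrm{vec}(W_j)^\top$. These are at most $2p^2$ numbers. By Sauer's lemma, $m$ linear forms in $q$ variables have at most $(m+1)^q$ patterns of positivity. The sets $C$ therefore cut out at most $(N'\nu^2+1)^{2p^2}\le(N\nu)^{8p^2}$ subsets of the $N'$ indices.

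Now fix the $N'$ points and order them at random. A given subset of at least $9p^2$ indices falls within the first $N$ positions with probability at most $(N/N')^{9p^2}\le(N\nu)^{-9p^2}$. Hence $\Pr[\mathcal E]\le2(N\nu)^{-p^2}\le1/N$. \qed

\section*{Appendix C: Proof of Corollary \ref{cor:test}}

Let $e^*=\min_\omega\err(\omega)$. The minimum exists because the pair $(x,v(c))$ takes finitely many values. The number $Z$ of observations missed by a minimizer is binomial, with $\E e^Z\le e^{2Ne^*}$. Thus $m^*\le2Ne^*+\ln N$ with probability at least $1-1/N$.

Whether $\omega$ misses an observation depends on the positivity of fewer than $\nu$ linear forms in $\omega$. On $2N$ observations there are therefore at most $\Pi=(2N\nu+1)^p$ patterns of misses. The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} states that, with probability at least $1-1/N$, every $\omega$ satisfies
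\[
\err(\omega)-\frac{|\Miss(\omega)|}N\le2\sqrt{\frac{\err(\omega)\ln(4N\Pi)}N}.
\]
This implies $\err(\omega)\le\big(2|\Miss(\omega)|+4\ln(4N\Pi)\big)/N$. Together with Theorem \ref{thm:main}, it gives the first claim with $\pi'=2\pi+2\rho\ln N+4\ln(4N\Pi)$. The second claim follows as in Corollary \ref{cor:regret}, with expectations in place of averages. \qed

\end{document}
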